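\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tod}{\xrightarrow{d}}

\begin{document}

\title{The Poisson-Gaussian Mixture Process as an Approximator: A Lower Bound for Stationary H\"older Bases and an Almost-Everywhere Construction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The Poisson-Gaussian Mixture Process (POGAMP) draws values from a target family $f$ at the points of a Poisson process and completes the surface with a base Gaussian process. Its finite-dimensional distributions have been stated to converge to $f$ as the Poisson rate grows, whatever the base. This paper studies how much of that statement a good choice of base can secure, for homogeneous Poisson processes. We first prove a lower bound for every stationary base with a H\"older continuous covariance, in every dimension. For the skew-normal target built on the mean and correlation of the base, and along an unbounded set of rates, the marginals of the POGAMP stay at Kolmogorov distance at least $c$ from the target on a fraction $c$ of the domain. The constant $c>0$ depends on the base only through its H\"older exponent. We then construct one non-stationary base, also with a H\"older covariance, for which convergence holds for every consistent target that is continuous in the locations, at all locations outside a fixed null set. Both results come from deciding whether kriging at random sites can asymptotically copy a single observation.
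\end{abstract}

\section{Introduction}

Geostatistical data are often skewed or heavy-tailed, yet most tools for spatial prediction are built on the Gaussian process (GP). One way to obtain other marginal laws is to combine a GP with an independent random variable at each location, as in \citet{GZ}. The resulting distributions are flexible, but the paths are nowhere continuous.

\citet{GPA} proposed the Poisson-Gaussian Mixture Process (POGAMP) to reconcile such distributions with regular paths. A target family $f$ is imposed only at the points of a Poisson process, which we call knots, and a base GP is conditioned on the values there. Their Theorem 2 asserts that the finite-dimensional distributions (FDDs) converge to $f$ as the Poisson rate grows. Its proof compares the process at a location with the process at the closest knot, and appeals to path continuity. The law of the process changes with the rate, however, so this step needs continuity that is uniform in the rate. For the families of \citet{GZ}, nearby knots carry different values, and the base GP combines them through its kriging weights. It is therefore natural to ask which bases, if any, make the assertion true.

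The closest earlier results concern kernel interpolation of noisy data. \citet{RZ}, \citet{Bu} and \citet{HHLS} show, for various kernels of Sobolev type, that the interpolant does not remove the noise. \citet{BBP} prove inconsistency for translation-invariant kernels on regular grids of the torus, under conditions on the spectrum. These results do not settle our question, because the POGAMP needs the noise to survive with its law intact. The nearest neighbour rule has this property \citep{CH}, and \citet{NB} observed a similar behaviour empirically in interpolating classifiers. We know of no earlier result that establishes it for a continuous kernel, or that excludes it for a class of stationary kernels as wide as the one treated here.

The contributions of this paper are the following. (1) For the skew-normal target built on the base, marginal convergence at an interior location holds exactly when the kriging weights approach a coordinate vector. (2) For every stationary base with a H\"older covariance this fails on a set of locations of positive volume, with a uniform lower bound along an unbounded set of rates. No spectral density, isotropy or upper bound on the smoothness is assumed. Theorem 2 of \citet{GPA} is thus false for each of these bases. (3) One non-stationary base with a H\"older covariance gives convergence for all consistent continuous targets at once, outside a fixed null set of locations. Stationarity therefore cannot be dropped from the lower bound.

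Section 2 sets up the model and gives the criterion in (1). Section 3 presents the lower bound and the construction, and Section 4 contains final remarks. All proofs are in Appendix A.

\section{The POGAMP and its kriging weights}

\subsection{The model}

We write $|A|$ for volume and $\#A$ for cardinality. Throughout, $S\subset\R^d$ is compact, with $|S|=1$ and $|\partial S|=0$. The set $N$ is a Poisson process on $S$ of constant rate $\lambda$, and $U$ is uniform on $S$ and independent of $N$.

\begin{defn}
\textbf{Base.} A base is a centred GP $G$ on $S$, with continuous paths and covariance $K$, whose covariance matrix $K_X$ is nonsingular for every finite $X\subset S$. It is stationary if it is the restriction of a stationary GP on $\R^d$, which we normalize to have unit variance. It has H\"older exponent $\alpha>0$ if $\E(G(x)-G(y))^2\le M|x-y|^\alpha$ on $S$ for some $M<\infty$.
\end{defn}

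The Mat\'ern, powered exponential, Gaussian, Cauchy and Wendland covariances all give stationary bases with a H\"older exponent.

\begin{defn}
\textbf{Target.} A target $f$ assigns a law on $\R^r$ to each $r$-tuple of distinct locations. It is consistent if these laws are compatible under permutation and marginalization. It is continuous if the law depends weakly continuously on the tuple.
\end{defn}

Limits of FDDs are consistent, so consistency is necessary for convergence.

\begin{defn}
\textbf{POGAMP \citep{GPA}.} Given $N$, draw $(F(z))_{z\in N}$ from $f$. The process $Y_\lambda$ then follows the law of $G$ conditioned on $G(z)=F(z)$ for all $z\in N$.
\end{defn}

For finite $X\subset S$, define the kriging weights $w^X(x)\in\R^X$ and the kriging variance $v^X(x)$ by
\[
\E[G(x)\mid G(z),z\in X]=\sum_{z\in X}w^X_z(x)G(z),\qquad v^X(x)=\operatorname{Var}[G(x)\mid G(z),z\in X].
\]
Then
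\begin{equation}\label{rep}
Y_\lambda(s)=\sum_{z\in N}w_z^N(s)F(z)+G_N(s),
\end{equation}
where, given $N$, the process $G_N$ is centred Gaussian, independent of $F$, with variance $v^N(s)$. Since $K$ is continuous, $\E v^N(s)\to0$ as $\lambda\to\infty$ at every interior point $s$.

Our test case is the \emph{skew-normal target built on $G$}, given by the FDDs of
\begin{equation}\label{sn}
F(x)=\beta G'(x)+\theta\xi_x,\qquad \beta>0,\quad\theta\ne0 .
\end{equation}
Here $G'$ is a copy of $G$, and the $\xi_x$ are i.i.d., independent of $G'$, with the law of $\xi=|\zeta|-\sqrt{2/\pi}$ for a standard normal $\zeta$. For a stationary base, this is the skew-normal family of \citet[Appendix B]{GPA}, with its mean and its correlation matrix $\Upsilon$ taken from the base. The variances may be matched or not.

This target is consistent and satisfies the hypotheses of that paper. Indeed, its density at locations $x_1,\dots,x_r$ is $\E\prod_i h(y_i-\beta G'(x_i))$, where $h$ is the density of $\theta\xi$. As $h$ is bounded and has one discontinuity, this expression is bounded and jointly continuous in the $x_i$ and $y_i$.

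\subsection{A criterion for convergence}

Let $e_z$ be the coordinate vector of $z$ in $\R^X$. With the Euclidean norm, set
\[
\Delta^X(x)=\min_{z\in X}\|w^X(x)-e_z\|,\qquad \Delta^\emptyset(x)=\infty .
\]
Let $d_K$ denote the Kolmogorov distance between the laws of two random variables.

\begin{proposition}\label{crit}
Let $G$ be any base, let $f$ be given by \eqref{sn}, and let $s$ be an interior point of $S$.
\begin{itemize}
\item[i)] As $\lambda\to\infty$, $Y_\lambda(s)\tod F(s)$ if and only if $\Delta^N(s)\to0$ in probability.
\item[ii)] For each $\epsilon>0$ there is $c=c(\epsilon,\beta,\theta)>0$ such that, if $K(s,s)=1$, $\E v^N(s)\le c$ and $P(\Delta^N(s)>\epsilon)\ge\epsilon/2$, then $d_K(Y_\lambda(s),F(s))\ge c$.
\end{itemize}
\end{proposition}

\section{Approximation properties of the POGAMP}

\subsection{A lower bound for stationary bases}

\begin{thm}\label{lower}
\textbf{Lower bound.} For all $\alpha>0$, $\beta>0$ and $\theta\neq0$ there is $c=c(S,\alpha,\beta,\theta)>0$ with the following property. For every stationary base with H\"older exponent $\alpha$, and the target \eqref{sn}, there is an unbounded set of rates $\lambda$ for which
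\[
\big|\{s\in S:\ d_K(Y_\lambda(s),F(s))\ge c\}\big|\ge c .
\]
In particular, $\limsup_{\lambda\to\infty}d_K(Y_\lambda(s),F(s))\ge c$ on a set of locations of volume at least $c$.
\end{thm}

The constant does not depend on the range, the anisotropy or the parametric family of the covariance. Theorem \ref{lower} follows from Proposition \ref{crit} and a statement about kriging alone.

\begin{thm}\label{nocopy}
\textbf{Stationary kriging does not copy.} For every $\alpha>0$ there is $\epsilon=\epsilon(S,\alpha)>0$ such that, for every stationary base with H\"older exponent $\alpha$,
\[
P(\Delta^N(U)>\epsilon)>\epsilon\quad\text{for an unbounded set of rates }\lambda .
\]
\end{thm}

At this level of generality there is no formula for the weights, and no localization estimate for them. The proof instead studies what copying would imply for the kriging variance.

\begin{defn}
\textbf{Copying and twins.} Fix $0<\epsilon\le1/10$. We say that $x$ copies $z$ in $X$ if $\|w^X(x)-e_z\|\le\epsilon$. There is at most one such $z$. Two points $x,z\in X$ are twins in $X$ if $x$ copies $z$ in $X\setminus x$ and $z$ copies $x$ in $X\setminus z$. The twin probability is the probability that $U$ has a twin in $N\cup\{U\}$. A rate $\lambda$ is $\epsilon$-copying if $P(\Delta^N(U)>\epsilon)\le\epsilon$.
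\end{defn}

For $a>0$, put $H_\lambda(a)=P(v^N(U)>a)$. Three lemmas lead to Theorem \ref{nocopy}.

\begin{lemma}\label{twins}
For each $\eta>0$ there are $\epsilon_0,\lambda_0>0$, depending only on $S$ and $\eta$, such that the following holds. For every stationary base, every $\epsilon\le\epsilon_0$ and every $\epsilon$-copying rate $\lambda\ge\lambda_0$, the twin probability is at most $\eta$.
\end{lemma}

\begin{lemma}\label{thin}
For any base, suppose that $\lambda$ is $\epsilon$-copying and that the twin probability is at most $\eta$. Then, for all $C\ge1$ and $a>0$,
\[
H_{\lambda/C}(8a)\le H_\lambda(a)+C(27\epsilon+3\eta).
\]
\end{lemma}

\begin{lemma}\label{spread}
There is $C_0=C_0(S)\ge1$ such that, for every stationary base and all $\lambda,a>0$, the bound $H_\lambda(a)\le1/2$ implies $H_{C_0\lambda}(4a)\le1/4$.
\end{lemma}

Lemma \ref{twins} is the main step. If twins were common, many weight functions $x\mapsto w_z^N(x)$ would be close to indicators of sets of volume $O(1/\lambda)$. Stationarity would then place their translates close to a single space of dimension $O(\lambda)$. But the difference of two nearby translates of an indicator lives on a much smaller set, and such differences span too many dimensions. Related obstructions in harmonic analysis, for groups without suitable subgroups, appear in \citet{Fo} and \citet{GK}.

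Once twins are excluded, Lemmas \ref{thin} and \ref{spread} show that discarding almost all the knots raises the median kriging variance by a factor of at most $32$. This contradicts the polynomial decay that the H\"older condition guarantees.

\subsection{A base that serves all consistent continuous targets}

\begin{thm}\label{univ}
\textbf{Convergence almost everywhere.} There are a base $G$ on $S$ with H\"older exponent $\log2/\log3$ and a Borel set $S_0\subset S$ with $|S_0|=1$ such that, as $\lambda\to\infty$:
\begin{itemize}
\item[i)] $\Delta^N(s)\to0$ in probability for every $s\in S_0$;
\item[ii)] for every consistent continuous target $f$ and all distinct $s_1,\dots,s_r\in S_0$, the law of $(Y_\lambda(s_1),\dots,Y_\lambda(s_r))$ converges weakly to the law that $f$ assigns to $(s_1,\dots,s_r)$.
\end{itemize}
\end{thm}

Neither $G$ nor $S_0$ depends on $f$ or $\lambda$, and $f$ needs no moments. The result covers the Student-$t$, skew-normal and skew-$t$ families of \citet{GZ}, with any continuous correlation function.

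The main part of $G$ is a Brownian motion evaluated at a singular function $T:S\to\R$, an extreme case of the spatial deformations of \citet{SG}. Like the inner functions of \citet{Ko}, $T$ is a sum of monotone functions of the coordinates that separates most points. Its increments have widely separated sizes, as in the strongly disordered models of \citet{NS}. Kriging then uses two knots, and one of them takes almost all the weight.

\section{Final remarks}

Theorem \ref{nocopy} extends to bases that are comparable to a stationary one. Let $G_0$ be stationary with H\"older exponent $\alpha$. Suppose that the map $G_0(x)\mapsto G(x)$, $x\in S$, extends to an isomorphism of closed linear spans which, like its inverse, has norm at most $\kappa$. Stationarity enters the proof of Theorem \ref{nocopy} only through Lemmas \ref{spread} and \ref{rigid}. The isomorphism transfers them to $G$, with $4\kappa^4a$ in place of $4a$ and $\gamma/\kappa^2$ in place of $\gamma$. The proof then applies with $32$ and $64$ multiplied by $\kappa^4$.

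Some questions are not settled here. The lower bound is proved along an unbounded set of rates, and we do not know whether it holds at all large rates. It concerns the target \eqref{sn}, and makes no claim about Student-$t$ targets or about targets with continuous paths, such as Gaussian copula fields. We also do not know whether the H\"older condition in Theorem \ref{lower}, or the exceptional null set in Theorem \ref{univ}, can be removed.

\appendix

\section{Proofs}

We use two standard facts. The Mecke formula \citep[Theorem 4.1]{LP} states that, for measurable $h\ge0$,
\begin{equation}\label{mecke}
\E\sum_{x\in N}h(x,N\setminus x)=\lambda\,\E h(U,N).
\end{equation}
The leave-one-out identities \citep{Du} state that, with $Q=K_X^{-1}$ and distinct $x,z\in X$,
\begin{equation}\label{loo}
v^{X\setminus x}(x)=1/Q_{xx},\qquad w_{xz}:=w_z^{X\setminus x}(x)=-Q_{xz}/Q_{xx}.
\end{equation}

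Let $\mathcal H$ be the Hilbert space spanned by the variables $G(x)$. For a stationary base we let $x$ range over $\R^d$, and $\tau_t$ denotes the isometry of $\mathcal H$ with $\tau_tG(x)=G(x+t)$. The orthogonal projection onto a subspace $V$ is written $P_V$.

\subsection{The criterion}

\begin{proof}[Proof of Proposition \ref{crit}]
Consider any sequence of bases, locations and rates along which $K(s,s)$ is constant and $\E v^N(s)\to0$. We show that, along it, $Y_\lambda(s)\tod F(s)$ if and only if $\Delta^N(s)\to0$ in probability. This gives i) directly and ii) by contradiction.

Write $w=w^N(s)$, $v=v^N(s)$ and $\Xi=\sum_zw_z\xi_z$. By \eqref{rep}, given $N$, the variable $Y_\lambda(s)$ is $\theta\Xi$ plus an independent centred normal of variance $\beta^2(K(s,s)-v)+v$. Hence
\[
\big|\E e^{itY_\lambda(s)}-e^{-t^2\beta^2K(s,s)/2}\,\E e^{it\theta\Xi}\big|\le\tfrac12t^2|1-\beta^2|\,\E v\to0 .
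\]
So $Y_\lambda(s)\tod F(s)$ if and only if $\Xi\tod\xi$. The latter holds when $\Delta^N(s)\to0$ in probability, by Chebyshev's inequality given $N$.

Conversely, suppose that $\Xi\tod\xi$. Given $w$, the variable $\Xi$ has variance $\|w\|^2\operatorname{Var}\xi$ and fourth moment $O(\|w\|^4)$. The Paley--Zygmund inequality thus shows that $\|w\|$ is tight. List the entries of $w$ as $w_1,w_2,\dots$ by decreasing modulus, padding with zeros. Every subsequence has a further subsequence along which, in a Skorokhod representation, $\|w\|\to R$ and $w_j\to W_j$ for all $j$ almost surely.

The entries after the $J$-th are at most $\|w\|/\sqrt J$ in modulus. Lyapunov's central limit theorem, applied conditionally on the weights, therefore shows that $\Xi$ converges in law to
\[
\Xi_\infty=\sum_jW_j\xi_j+\Big(\big(R^2-\textstyle\sum_jW_j^2\big)\operatorname{Var}\xi\Big)^{1/2}\zeta ,
\]
where $(R,W)$, the $\xi_j$ and the standard normal $\zeta$ are independent. As $\Xi_\infty$ has the law of $\xi$, we have $\Xi_\infty\ge-m$ almost surely, where $[-m,\infty)$ is the support of $\xi$.

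Fix $(R,W)$. Conditional expectations of $\Xi_\infty$ are also at least $-m$. Conditioning on $\zeta$ gives $R^2=\sum_jW_j^2$. Conditioning on $\xi_j$, which is unbounded above, gives $W_j\ge0$. Conditioning on $\xi_1,\dots,\xi_J$ gives $\sum_{j\le J}W_j\le1$. Thus $R^2\le W_1\le1$ almost surely. Equality of the variances of $\Xi_\infty$ and $\xi$ gives $\E R^2=1$, so $R=W_1=1$. Hence $\Delta^N(s)^2\le\|w\|^2-2w_1+1\to0$ along the subsequence, which suffices.
\end{proof}

\subsection{Auxiliary lemmas}

\begin{lemma}\label{count}
Let $A\subset X$ be finite sets with $v^{X\setminus x}(x)>4a$ for all $x\in A$. Suppose that $K_A\preceq M_1+M_2$, where $M_1,M_2\succeq0$, $\operatorname{rank}M_1\le r$ and $\tr M_2\le a\#A$. Then $\#A\le2r$.
\end{lemma}

\begin{proof}
We may take $r$ to be an integer and $n=\#A>r$. Let $\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of $K_A$. Weyl's inequality gives $\sum_{i>r}\mu_i\le an$. By \eqref{loo},
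\[
\sum_i\mu_i^{-1}=\sum_{x\in A}1/v^{A\setminus x}(x)\le n/(4a).
\]
The Cauchy--Schwarz inequality now gives $(n-r)^2\le n^2/4$.
\end{proof}

\begin{lemma}\label{cover}
Let $D\subset\R^d$ be compact and let $p>0$. There is an integer $k=k(S,D,p)$ such that the following holds for every stationary base. Suppose that $V\subset\mathcal H$ is a subspace with $\dist(G(x),V)\le\sigma$ on a set $A\subset S$, $|A|\ge p$. Then some subspace $V'$ of dimension at most $k\dim V$ satisfies $\dist(G(x),V')\le\sigma$ on a subset of $D$ of volume at least $0.95|D|$.
\end{lemma}

\begin{proof}
Take $t_1,\dots,t_k$ independent and uniform on $D-S$, and let $V'=\sum_i\tau_{t_i}V$. The bound holds on $\bigcup_i(A+t_i)$. This union misses a given $x\in D$ with probability at most $(1-p/|D-S|)^k$, which is below $0.05$ for a suitable $k$. Some choice of the $t_i$ therefore works.
\end{proof}

In the next two lemmas, $A_1,\dots,A_n$ are disjoint measurable subsets of $S$, with $n$ arbitrary, such that
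\begin{equation}\label{cells}
|A_j|\le L/\lambda\ \text{ for all }j,\qquad\sum_j|A_j|\ge p .
\end{equation}
We write $\chi(y)=(\mathbf 1_{A_j}(y))_{j\le n}\in\R^n$ for $y\in\R^d$. Since $|\partial S|=0$, we can fix a closed cube $B$ centred at the origin, depending only on $S$ and $p$, such that $S_B=\{t:t+B\subset S\}$ has volume at least $1-p/2$. Define
\[
\Phi(x)=\chi(x+\cdot)\in L^2(S_B;\R^n),\qquad x\in\R^d.
\]
For $x\in B$ we have $S_B+x\subset S$, and so $\|\Phi(x)\|^2\ge q:=p/2$.

\begin{lemma}\label{indic}
For all $C,L,p>0$ there are $c,\lambda_0>0$, depending only on $S,C,L,p$, such that the following holds. If $\lambda\ge\lambda_0$, \eqref{cells} holds and $\mathcal W\subset L^2(S_B;\R^n)$ is a subspace of dimension at most $C\lambda$, then
\[
|\{x\in B:\dist(\Phi(x),\mathcal W)>c\}|>|B|/10 .
\]
\end{lemma}

\begin{proof}
Fix an integer $k\ge56CL/|B|$. Set $\delta_l=4^{-l}q$ for $1\le l\le k$, and $c=\sqrt{\delta_k}/4$. For $h\in L^2(S_B;\R^n)$ write $\|h\|_1=\sum_j\int_{S_B}|h_j|$. Fubini's theorem gives
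\begin{equation}\label{fub}
\int_{\R^d}|\langle h,\Phi(y)\rangle|\,dy\le\frac L\lambda\|h\|_1 .
\end{equation}

\textbf{(a) Increments of prescribed sizes.} Let $D(x,g)=\|\Phi(x+g)-\Phi(x)\|^2$, and let $r_\lambda$ be the radius of a ball of volume $2L/\lambda$. Fix $x\in B$. By \eqref{fub} with $h=\Phi(x)$, some $g$ with $|g|\le r_\lambda$ has $\langle\Phi(x),\Phi(x+g)\rangle\le\|\Phi(x)\|^2/2$. The entries of $\Phi$ are $0$ or $1$, so $D(x,g)\ge q/2$. Also $D(x,\cdot)$ is continuous and $D(x,0)=0$. Hence $D(x,\cdot)$ takes every value in $[0,q/2]$ on the ball of radius $r_\lambda$.

From $D(x,g)=\int_{S_B+x}\|\chi(y+g)-\chi(y)\|^2dy$ we get
\[
|D(x,g)-D(x',g)|\le2\,|(S_B+x)\triangle(S_B+x')| .
\]
Divide $B$ into equal subcubes so small that the right side is at most $\delta_k/2$ within each of them. Their size depends only on $S,p,k$. On each subcube choose a vector $g_l$, $|g_l|\le r_\lambda$, for which $D$ equals $3\delta_l/2$ at the centre. This defines piecewise constant functions $g_l(x)$ with $\delta_l\le D(x,g_l(x))\le2\delta_l$.

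Let $B'$ consist of the points of $B$ at distance more than $r_\lambda$ from the boundary of their subcube. Choose $\lambda_0$ so that $|B'|\ge0.9|B|$ for $\lambda\ge\lambda_0$. Each map $x\mapsto x+g_l(x)$ is a volume-preserving injection of $B'$ into $B$. For $x\in B'$ put
\[
h_l(x)=\Phi(x+g_l(x))-\Phi(x),\qquad u_l(x)=\delta_l^{-1/2}h_l(x).
\]
The entries of $h_l(x)$ lie in $\{0,\pm1\}$, so $\|h_l(x)\|_1=\|h_l(x)\|^2\le2\delta_l$. Moreover $\|u_l(x)\|\ge1$.

\textbf{(b) The increments are spread over many dimensions.} We have $|\langle h_l(x),h_m(y)\rangle|\le2\delta_l$. By \eqref{fub}, the integral of this modulus over $y\in B'$ is at most $4\delta_lL/\lambda$. Using these bounds when $l\ge m$, and symmetry otherwise,
\[
\int_{B'}\int_{B'}\langle u_l(x),u_m(y)\rangle^2\,dy\,dx\le 8\cdot4^{-|l-m|}|B|L/\lambda .
\]
As $\sum_{l,m}4^{-|l-m|}\le5k/3$, the operator $\Gamma=\sum_l\int_{B'}u_l(x)\otimes u_l(x)\,dx$ satisfies $\tr\Gamma^2\le14k|B|L/\lambda$. Therefore
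\begin{equation}\label{trace}
\sum_{l=1}^k\int_{B'}\|P_{\mathcal W}u_l(x)\|^2dx=\tr(P_{\mathcal W}\Gamma)\le(C\lambda\tr\Gamma^2)^{1/2}\le k|B|/2 .
\end{equation}

Suppose the conclusion fails. Then, for each $l$, both $\Phi(x)$ and $\Phi(x+g_l(x))$ are within $c$ of $\mathcal W$ on a subset of $B'$ of volume at least $0.7|B|$. There $\dist(u_l(x),\mathcal W)\le1/2$, so $\|P_{\mathcal W}u_l(x)\|^2\ge3/4$. The left side of \eqref{trace} is then at least $0.525\,k|B|$, a contradiction.
\end{proof}

\begin{lemma}\label{rigid}
For all $L,p>0$ there are $\gamma,\lambda_0>0$, depending only on $S,L,p$, such that for a stationary base, $\lambda\ge\lambda_0$ and $\sigma>0$, the following cannot both hold.
\begin{itemize}
\item[i)] There are sets satisfying \eqref{cells}, a linear map $R:\mathcal H\to\R^n$ with $\|R\|\le1/\sigma$, and a set $S^*\subset S$ with $|S^*|\le\gamma$, such that $\|RG(y)-\chi(y)\|\le\gamma$ on $S\setminus S^*$.
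\item[ii)] There is a subspace $V\subset\mathcal H$ of dimension at most $2\lambda$ such that $\dist(G(x),V)\le\gamma\sigma$ on a subset of $S$ of volume at least $p$.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose both hold, with $\gamma\le1$. By Lemma \ref{cover}, there are a subspace $V'$ of dimension at most $C\lambda$, with $C=C(S,p)$, and a set $A\subset B$ with $|A|\ge0.95|B|$, on which $\dist(G(x),V')\le\gamma\sigma$.

Let $\mathcal V\subset L^2(A)$ consist of the functions $x\mapsto\langle G(x),h\rangle$ with $h\in V'$. Let $(\psi_i)$ be an orthonormal basis of $\mathcal V$, and put $\Pi=P_{\mathcal V}$. For $t\in S_B$, let $M_t$ be multiplication by the indicator of $S^*-t$, and let $\Pi_t$ be the projection onto $(1-M_t)\mathcal V$. These operators act coordinatewise on $\R^n$-valued functions. Write $\chi_t=\chi(\cdot+t)\in L^2(A;\R^n)$.

The function $x\mapsto R\tau_tP_{V'}G(x)$ has its coordinates in $\mathcal V$. On $A$ it is within $\gamma$ of $RG(x+t)$, and hence within $2\gamma$ of $\chi_t(x)$ when $x+t\notin S^*$. Multiplying it by $1-M_t$ and using $\|\chi\|\le1$ and $|A|\le1$, we get
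\begin{equation}\label{mask1}
\|(1-\Pi_t)\chi_t\|^2\le4\gamma^2+\gamma\le5\gamma .
\end{equation}

We now replace $\Pi_t$ by $\Pi$. Since $\operatorname{rank}\Pi_t\le\operatorname{rank}\Pi$, the Hilbert--Schmidt norm satisfies
\[
\|\Pi-\Pi_t\|_{\rm HS}^2\le2\tr\big(\Pi(1-\Pi_t)\big)=2\sum_i\|(1-\Pi_t)\psi_i\|^2\le2\sum_i\|M_t\psi_i\|^2 .
\]
Also $\int_{\R^d}\|M_t\psi_i\|^2dt=|S^*|\le\gamma$. The coordinates of $\chi_t$ are orthogonal in $L^2(A)$ and have squared norms at most $L/\lambda$. Hence
\begin{equation}\label{mask2}
\int_{S_B}\|(\Pi-\Pi_t)\chi_t\|^2dt\le\frac L\lambda\int_{S_B}\|\Pi-\Pi_t\|^2_{\rm HS}\,dt\le2CL\gamma .
\end{equation}

For each $x\in A$, the function $t\mapsto(\Pi\chi_t)(x)$ lies in the span $\mathcal W$ of the vectors $\int_A\psi_i(y)\Phi(y)\,dy$. This span has dimension at most $C\lambda$. By \eqref{mask1} and \eqref{mask2},
\[
\int_A\dist(\Phi(x),\mathcal W)^2dx\le\int_{S_B}\|(1-\Pi)\chi_t\|^2dt\le(10+4CL)\gamma .
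\]
By Lemma \ref{indic}, the left side is at least $c^2|B|/20$ when $\lambda\ge\lambda_0$. This is a contradiction if $\gamma$ is small in terms of $S,L,p$.
\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of Lemma \ref{twins}]
Put $p=\eta/10$ and $L=1/p$. Let $\mathcal T$ be the event that $U$ has a twin $Z$ in $N\cup\{U\}$, and suppose that $P(\mathcal T)>10p$. For $z\in X$, let $A_z(X)$ be the set of $y\in S$ that copy $z$ in $X$. For fixed $X$ these sets are disjoint.

\textbf{(a) A twin reduces the variance.} Let $x,z$ be twins in $X$, and let $Q=K_X^{-1}$. The conditional covariance of $(G(x),G(z))$ given the other values on $X$ is the inverse of the corresponding $2\times2$ block of $Q$. By \eqref{loo},
\begin{equation}\label{drop}
\frac{v^{X\setminus x}(x)}{v^{X\setminus\{x,z\}}(z)}=\frac{Q_{xx}Q_{zz}-Q_{xz}^2}{Q_{xx}^2}=\frac{w_{xz}}{w_{zx}}-w_{xz}^2\le3\epsilon ,
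\end{equation}
because $w_{xz},w_{zx}\in[1-\epsilon,1+\epsilon]$ and $\epsilon\le1/10$.

\textbf{(b) The set $A_Z(N)$ is usually small.} Let $x,z$ be twins in $X$, and let $y\in A_z(X\setminus x)$. Gram--Schmidt orthogonalization gives, for some real $u$,
\[
w^X(y)=w^{X\setminus x}(y)+u\big(e_x-w^{X\setminus x}(x)\big)=(1-u)e_z+ue_x+r,\qquad\|r\|\le\epsilon(1+|u|).
\]
With $\mu=\max(|u|,|1-u|)\ge1/2$, we have $\|r\|\le3\epsilon\mu<\mu/2$. So every coordinate of $w^X(y)$ of largest modulus belongs to $\{x,z\}$. Distinct twin pairs are disjoint, so $y$ determines the pair.

It follows that $\sum|A_z(X\setminus x)|\le2$, where the sum is over ordered twin pairs $(x,z)$. At most $2\lambda/L$ of its terms exceed $L/\lambda$. By \eqref{mecke}, $P(\mathcal T,\,|A_Z(N)|>L/\lambda)\le2/L$. Thus the event $\mathcal T'=\mathcal T\cap\{|A_Z(N)|\le L/\lambda\}$ has probability at least $8p$.

\textbf{(c) Two configurations.} Let $b>0$ be a median of $v^{N\setminus Z}(Z)$ given $\mathcal T'$, and set
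\[
J(X)=\{z\in X:\ |A_z(X)|\le L/\lambda,\ v^{X\setminus z}(z)\ge b\}.
\]
By the choice of $b$ and by \eqref{drop}, both of the variables
\[
\sum_{z\in J(N)}|A_z(N)|\qquad\text{and}\qquad|\{x\in S:v^N(x)\le3\epsilon b\}|
\]
have mean at least $4p$. They take values in $[0,1]$, so each is at least $p$ with probability at least $3p$. For $\lambda\ge1/p$ we have $P(\#N>2\lambda)\le p$. Since $\lambda$ is $\epsilon$-copying, $|\{\Delta^N>\epsilon\}|$ exceeds $\epsilon/p$ with probability at most $p$. Hence there are sets $X$ and $X'$, each of at most $2\lambda$ points, with
\[
\sum_{z\in J(X)}|A_z(X)|\ge p,\qquad|\{\Delta^X>\epsilon\}|\le\epsilon/p,\qquad|\{v^{X'}\le3\epsilon b\}|\ge p .
\]

\textbf{(d) Contradiction.} Take $\gamma$ and $\lambda_0$ from Lemma \ref{rigid}, with $\lambda_0\ge1/p$, and put $\sigma^2=b\sqrt\epsilon$. The span of $\{G(x):x\in X'\}$ satisfies condition ii) of that lemma once $3\sqrt\epsilon\le\gamma^2$.

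For condition i), use the sets $A_z(X)$ with $z\in J=J(X)$. Let $Q=K_X^{-1}$ and $h_z=\sum_{y\in X}Q_{zy}G(y)$. Then $\langle G(x),h_z\rangle=w^X_z(x)$, and $\|h_z\|^2=Q_{zz}\le1/b$ for $z\in J$. The map $R_1h=(\langle h,h_z\rangle)_{z\in J}$ therefore has $\|R_1\|_{\rm HS}^2\le2\lambda/b$. It also satisfies $\|R_1G(x)-\chi(x)\|\le\epsilon$ wherever $\Delta^X(x)\le\epsilon$.

Let $P_1$ project $\R^J$ onto the left singular vectors of $R_1$ with singular value above $1/\sigma$, and put $R=(1-P_1)R_1$. Then $\|R\|\le1/\sigma$ and $\operatorname{rank}P_1\le2\lambda\sqrt\epsilon$. Moreover,
\[
\int_S\|P_1\chi(x)\|^2dx=\sum_{z\in J}|A_z(X)|(P_1)_{zz}\le2L\sqrt\epsilon .
\]
So $\|RG(x)-\chi(x)\|\le\epsilon+\epsilon^{1/8}$ outside a set of volume at most $\epsilon/p+2L\epsilon^{1/4}$. If $\epsilon$ is small in terms of $S$ and $\eta$, condition i) holds as well. This contradicts Lemma \ref{rigid}.
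\end{proof}

\begin{proof}[Proof of Lemma \ref{thin}]
Let $I$ be the set of $x\in N$ that copy some knot $\pi(x)$ in $N\setminus x$ and have no twin in $N$. By \eqref{mecke}, $\E\#(N\setminus I)\le(\epsilon+\eta)\lambda$.

Let $Q=K_N^{-1}$, and let $D$ be the diagonal matrix with entries $v^{N\setminus x}(x)$, $x\in I$. By \eqref{loo}, $D^{1/2}Q_{II}D^{1/2}=\mathrm{Id}+M$, where $M$ has zero diagonal and $M_{xz}^2=w_{xz}w_{zx}$. For $x\in I$ write $w_{xz}=\mathbf 1[z=\pi(x)]+r_{xz}$, so that $\sum_zr_{xz}^2\le\epsilon^2$. When $w_{xz}w_{zx}$ is expanded, the product of the two indicators vanishes, because $I$ contains no twins. Hence
\[
\|M\|_{\rm HS}^2\le(2\epsilon+\epsilon^2)\#I\le3\epsilon\#N .
\]
So $M$ has at most $12\epsilon\#N$ eigenvalues below $-1/2$. Therefore $(Q_{II})^{-1}$ is bounded above by $2D$ plus a positive semidefinite matrix of at most that rank. By the Schur complement formula, $K_I-(Q_{II})^{-1}$ is positive semidefinite of rank at most $\#(N\setminus I)$. Consequently
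\[
K_I\preceq2D+M_1,\qquad M_1\succeq0,\qquad\operatorname{rank}M_1\le r:=12\epsilon\#N+\#(N\setminus I).
\]

Keep each knot independently with probability $1/C$, obtaining a Poisson process $N'$ of rate $\lambda/C$. Let $A$ be the set of $x\in I\cap N'$ with $v^{N\setminus x}(x)\le a$ and $v^{N'\setminus x}(x)>8a$. Lemma \ref{count}, with $X=N'$ and $2a$ in place of $a$, gives $\#A\le2r$. Thus
\[
\#\{x\in N':v^{N'\setminus x}(x)>8a\}\le\#\{x\in N':v^{N\setminus x}(x)>a\}+\#(N\setminus I)+2r .
\]
Take expectations using \eqref{mecke}, and divide by $\lambda/C$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{spread}]
The volume of $\{v^N\le a\}$ has mean at least $1/2$, so it is at least $1/4$ with probability at least $1/4$. Also $P(\#N>8\lambda)\le1/8$. Hence some $X$ with at most $8\lambda$ points has $|\{v^X\le a\}|\ge1/4$. Lemma \ref{cover}, with $k=k(S,S,1/4)$, gives a subspace $V'$ of dimension at most $8k\lambda$ such that $\dist(G(x),V')^2\le a$ on a set $S'\subset S$ with $|S'|\ge0.95$.

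Let $N'$ be a Poisson process of rate $C_0\lambda$, where $C_0=80k$. Let $A$ be the set of $x\in N'\cap S'$ with $v^{N'\setminus x}(x)>4a$. Splitting each $G(x)$ along $V'$ and its orthogonal complement puts $K_A$ in the form required by Lemma \ref{count}. So $\#A\le16k\lambda$, and \eqref{mecke} gives $H_{C_0\lambda}(4a)\le0.05+16k/C_0=1/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{nocopy}]
Set $\Lambda=64^{d/\alpha}$, $C=C_0\Lambda$ and $\eta=1/(24C)$. Take $\epsilon_0,\lambda_0$ from Lemma \ref{twins}, and let $\epsilon=\min\{\epsilon_0,1/(216C)\}$. Then $C(27\epsilon+3\eta)\le1/4$, and $\epsilon$ depends only on $S$ and $\alpha$.

Suppose that all rates from some $\lambda_1\ge\lambda_0$ onwards are $\epsilon$-copying. Apply Lemma \ref{spread}, and then Lemmas \ref{twins} and \ref{thin} at the rate $C_0\lambda$. For $\lambda\ge\lambda_1$ and $a>0$ this gives
\begin{equation}\label{iter}
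H_\lambda(a)\le\tfrac12\ \Longrightarrow\ H_{C_0\lambda}(4a)\le\tfrac14\ \Longrightarrow\ H_{\lambda/\Lambda}(32a)\le\tfrac12 .
\end{equation}

The ball of volume $1/\lambda$ around $U$ contains a knot with probability tending to $1-e^{-1}>1/2$. By the H\"older condition, there is thus $M'<\infty$ with $H_\lambda(M'\lambda^{-\alpha/d})\le1/2$ for all large $\lambda$. Start from $\lambda=\Lambda^n\lambda_1$ and apply \eqref{iter} $n$ times. This yields
\[
H_{\lambda_1}\big(2^{-n}M'\lambda_1^{-\alpha/d}\big)\le\tfrac12\qquad\text{for all large }n .
\]
Hence $P(v^N(U)>0)\le1/2$ at the rate $\lambda_1$. But $v^N(U)>0$ almost surely, because the covariance matrices of a base are nonsingular.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Take $\epsilon$ from Theorem \ref{nocopy}, and let $c'$ be the constant of Proposition \ref{crit} ii). At each rate provided by Theorem \ref{nocopy}, we have $P(\Delta^N(s)>\epsilon)\ge\epsilon/2$ on a set of volume at least $\epsilon/2$. For large $\lambda$, we have $\E v^N(s)\le c'$ outside a set of volume $\epsilon/4$. The first claim follows with $c=\min(c',\epsilon/4)$. The second follows because the upper limit of a sequence of subsets of $S$, each of volume at least $c$, has volume at least $c$.
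\end{proof}

\subsection{The construction}

\begin{proof}[Proof of Theorem \ref{univ}]
Let $\mathfrak c:\R\to[0,1]$ be the Cantor function, extended by $0$ to the left and by $1$ to the right. It is H\"older of exponent $\alpha_0=\log2/\log3$ and positive on $(0,\infty)$. Outside a closed null set it is locally constant, with rational values.

\textbf{(a) The function $T$.} Enumerate $\{1,\dots,d\}\times\mathbb Q$ as $(i_k,q_k)_{k\ge1}$, and put
\[
\psi_k(x)=\mathfrak c\big(2^k(x_{i_k}-q_k)\big),\qquad D_k(s)=\{y\in S:\psi_l(y)=\psi_l(s)\text{ for all }l\le k\}.
\]
The $\psi_k$ separate points, so $D_k(s)$ decreases to $\{s\}$. For almost every $s$, each $\psi_k$ is constant and rational near $s$, and so $|D_k(s)|>0$ for all $k$.

We choose positive numbers $a_k$, linearly independent over $\mathbb Q$, and numbers $\eta_k\in(0,a_k]$. Start with $a_1=1$. Given $a_1,\dots,a_k$, let $T_k=\sum_{l\le k}a_l\psi_l$. By rational independence, for almost every $s$, the set $\{y\in S\setminus D_k(s):T_k(y)=T_k(s)\}$ is null. We can therefore take $\eta_k$ so small that
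\[
O_k(s)=\{y\in S\setminus D_k(s):|T_k(y)-T_k(s)|\le\eta_k\}
\]
satisfies
\begin{equation}\label{imp}
|O_k(s)|\le2^{-k}|D_{k+1}(s)|
\end{equation}
for all $s$ outside a set of volume $2^{-k}$. Then take $a_{k+1}\le2^{-k-2}\eta_k$, outside the rational span of $a_1,\dots,a_k$.

Let $T=\sum_ka_k\psi_k$. Since $a_{k+1}\le a_k/8$, this function is H\"older of exponent $\alpha_0$, and
\begin{equation}\label{tail}
0\le T-T_k\le2^{-k-1}\eta_k .
\end{equation}
Let $S_1$ be the set of interior points $s$ such that $|D_k(s)|>0$ for all $k$ and, for all large $k$, both \eqref{imp} and $\psi_k(s)\in\{0,1\}$ hold. By the Borel--Cantelli lemma, $|S_1|=1$.

The function $T$ is injective on $S_1$. Indeed, suppose that $T(s)=T(y)$ for distinct $s,y\in S_1$. For large $k$, \eqref{tail} gives $D_k(y)\subset O_k(s)$ and $D_k(s)\subset O_k(y)$. Then \eqref{imp} gives $0<|D_k(y)|\le4^{-k}|D_k(y)|$, which is impossible.

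\textbf{(b) The base.} For each integer $m\ge1$, cover the null set $S\setminus S_1$ by countably many open balls of radius at most $1/m$ and total volume at most $2^{-m}$. Enumerate all these balls, with centres $c_j$ and radii $r_j$, and let $\varphi_j(x)=\mathfrak c(1-|x-c_j|/r_j)$. This function is positive exactly on the $j$-th ball. Let $\mathsf W$ be a standard Brownian motion, and let the $\zeta_j$ be i.i.d.\ standard normal and independent of $\mathsf W$. Define
\[
G(x)=\mathsf W(1+T(x))+\sum_j2^{-j}r_j\zeta_j\varphi_j(x).
\]
The series converges uniformly almost surely. So $G$ has continuous paths, and it has H\"older exponent $\alpha_0$.

Suppose that $\sum_{x\in X}b_xG(x)=0$ for a finite set $X$. By independence, $\sum_xb_x\varphi_j(x)=0$ for every $j$, and $\sum_xb_x\mathsf W(1+T(x))=0$. Each $x\in X\setminus S_1$ lies in one of the balls that contains no other point of $X$, so $b_x=0$. The remaining points have distinct values of $T$, so their coefficients vanish too. Thus $G$ is a base.

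\textbf{(c) Kriging uses two nearby knots.} Let $z_-(s)$ and $z_+(s)$ be the knots whose values of $T$ lie immediately below and above $T(s)$. We claim that, for every Borel set $A\subset S$ and almost every $s\in A$,
\begin{equation}\label{dens}
P\big(z_-(s)\text{ and }z_+(s)\text{ exist and lie in }A\big)\to1 .
\end{equation}
By (a), the law of $T(U)$ has no atoms. So $u(s)=P(T(U)\le T(s))$ carries volume on $S$ to Lebesgue measure on $[0,1]$. It is injective on a Borel set $S_2\subset S_1$ of full volume, obtained by removing the points at which $u$ takes one of the countably many values where the distribution function of $T(U)$ is flat. The set $A'=u(A\cap S_2)$ is Borel, since injective Borel images of Borel sets are Borel \citep[Theorem 15.1]{Ke}.

Almost surely $N\subset S_2$, and $u(N)$ is a Poisson process of rate $\lambda$ on $[0,1]$. The probability that $z_\pm(s)$ fails to exist or to lie in $A$ is therefore
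\[
\int_0^\infty\lambda e^{-\lambda h}\,\mathbf 1[u(s)\pm h\notin A']\,dh .
\]
This tends to zero when $u(s)$ is a density point of $A'$. Lebesgue's density theorem proves \eqref{dens}.

The balls in (b) have finite total volume. So, for almost every $x$, the sequence $(\varphi_j(x))_j$ has finitely many nonzero terms, all rational. Countably many level sets of $x\mapsto(\varphi_j(x))_j$ thus cover almost all of $S$. Apply \eqref{dens} to these level sets, and to the intersections of $S$ with balls of rational centre and radius. We obtain a Borel set $S_0\subset S_2$ of full volume with the following properties for $s\in S_0$. First, $z_\pm(s)\to s$ in probability. Second, with probability tending to one, $\varphi_j(z_\pm(s))=\varphi_j(s)$ for all $j$.

On the latter event, put
\[
w_+=\frac{T(s)-T(z_-)}{T(z_+)-T(z_-)},\qquad w_-=1-w_+ .
\]
All the $\zeta_j$ cancel in $G(s)-w_-G(z_-)-w_+G(z_+)$. What remains is a value of the Brownian bridge between $1+T(z_-)$ and $1+T(z_+)$, which is independent of $G$ at the knots. Hence $w^N(s)=w_-e_{z_-}+w_+e_{z_+}$.

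\textbf{(d) One weight tends to zero.} Fix $s\in S_0$, and write $D_k=D_k(s)$ and $O_k=O_k(s)$. Let $\ell$ be the largest $k$ for which $D_k$ contains a knot, with $\ell=0$ if there is none. Then $\ell$ is finite almost surely, and $\ell\to\infty$ in probability.

Let $\mathcal E$ be the event that, for some $k$, the set $O_k$ contains a knot and $D_{k+1}$ does not. These two sets are disjoint, so
\[
P(\mathcal E)\le\sum_k\lambda|O_k|e^{-\lambda|D_{k+1}|}.
\]
Each term tends to zero and is at most $|O_k|/|D_{k+1}|$, which is summable by \eqref{imp}. Hence $P(\mathcal E)\to0$. With probability tending to one, then, $O_\ell$ and $O_{\ell+1}$ contain no knots, and $\psi_{\ell+1}(s)\in\{0,1\}$. We work on this event.

By \eqref{tail}, a knot $z\notin D_\ell$ has $|T(z)-T(s)|\ge\eta_\ell/2$, while a knot $z\in D_\ell$ has $|T(z)-T(s)|\le2^{-\ell-1}\eta_\ell$. A knot in $D_\ell$ also lies outside $D_{\ell+1}\cup O_{\ell+1}$, so
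\[
a_{\ell+1}|\psi_{\ell+1}(z)-\psi_{\ell+1}(s)|=|T_{\ell+1}(z)-T_{\ell+1}(s)|>\eta_{\ell+1}.
\]
By \eqref{tail} again, $T(z)-T(s)$ has the sign of $\psi_{\ell+1}(z)-\psi_{\ell+1}(s)$. Since $\psi_{\ell+1}(s)\in\{0,1\}$, this sign is the same for all knots in $D_\ell$. Thus one of $T(z_\pm)$ is within $2^{-\ell-1}\eta_\ell$ of $T(s)$, and the other is at least $\eta_\ell/2$ away. It follows that $\min(w_-,w_+)\le2^{-\ell}$, which proves i).

\textbf{(e) Convergence of the FDDs.} Let $z_i$ be the one of $z_\pm(s_i)$ with the larger weight, and let $z_i'$ be the other, with weight $w_i'$. By \eqref{rep}, with probability tending to one,
\[
Y_\lambda(s_i)=F(z_i)+w_i'\big(F(z_i')-F(z_i)\big)+G_N(s_i),\qquad i=1,\dots,r .
\]
Since $z_i\to s_i$ in probability, the $z_i$ are distinct with probability tending to one. In that case consistency shows that, given $N$, the vector $(F(z_i))_i$ has the law that $f$ assigns to $(z_i)_i$. By continuity of $f$ and bounded convergence, $(F(z_i))_i$ converges in law to the target at $(s_i)_i$. The same argument applies to $(F(z_i'))_i$, so the differences $F(z_i')-F(z_i)$ are tight. Finally, $w_i'\to0$ and $G_N(s_i)\to0$ in probability. Slutsky's theorem gives ii).
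\end{proof}

\end{document}
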